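# Clustered LQR at the Optimal Rate with One Round of Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $N$ agents that fall into $H$ unknown clusters, where the members of a cluster face the same Linear Quadratic Regulator (LQR) problem. Each agent performs $T$ rollouts and observes only the scalar cost of each. Kanakeri, Bajaj, Verma, Gupta and Mitra (2025) showed that a cluster of size $M$ can reach suboptimality $\tilde O(1/\sqrt{TM})$ in polylogarithmically many communication rounds, provided that the optimal costs of the clusters are separated. We improve the rate to $O(\log(H/\delta)/(TM))$, with probability $1-\delta$, and use a single round. We also replace their separation assumption by a gap that is at least as large and is positive on every instance. When $T$ is too small to resolve this gap, the same algorithm achieves $O(\log(N/\delta)/T)$. Both rates, and the budget at which one gives way to the other, are minimax optimal up to problem-dependent constants. The main tool is an estimator that uses the rationality of the LQR cost to learn it on a ball of fixed radius at the parametric rate.

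## 1. Introduction

Tuning a controller from observed costs takes many experiments. Agents that operate copies of one plant could divide these experiments among themselves, if they knew who those agents were. Kanakeri et al. (2025) formalized this as the *clustered LQR problem*. Their algorithm, PCPO, alternates between eliminating dissimilar agents and averaging zeroth-order gradients. If the optimal costs of different clusters differ by at least $\Delta>0$ and $T\ge\tilde O(1/\Delta^2)$, it attains suboptimality $\tilde O(1/\sqrt{TM})$. This leads to our question: *what is the best accuracy attainable in this model, and how much separation and communication does it take?*

**Challenges.** First, smoothness and gradient domination alone cannot give a better rate, since $1/\sqrt T$ is optimal even for smooth strongly convex functions (Shamir, 2013). Second, plants with opposite optimal controllers can have the same optimal cost, so that cost cannot always identify a cluster. Third, agents that communicate only once must choose compatible experiments before knowing their partners. Our **contributions** address these points.

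- **Optimal rate.** We attain suboptimality $O(\log(H/\delta)/(TM))$ under the same feedback as PCPO, with no logarithmic factor in $T$ or $M$ (Theorem 2).
- **No separation assumption.** We compare local cost functions in place of optimal costs. The resulting gap is specific to each cluster, always positive, and at least $\Delta$ (Theorem 1). Even below the resolution threshold, every agent obtains $O(\log(N/\delta)/T)$.
- **One round.** Each agent uploads once and receives one gain (Corollary 3).
- **Matching lower bounds.** The two rates and the threshold cannot be improved by any amount of communication (Theorem 4).

**Related Work.**

- **Policy optimization for LQR.** Fazel et al. (2018) established gradient domination. Malik et al. (2020) obtained $\tilde O(1/\sqrt T)$ from one-point cost evaluations, which is the best published single-agent rate we know for this feedback. The known $\tilde O(1/T)$ rates use more information. Two-point methods evaluate two gains on the same randomness (Malik et al., 2020; Li and Xie, 2026). The method of Moghaddam et al. (2024) observes the state and perturbs an individual input.
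- **Collaborative control and identification.** Wang et al. (2026) and Rostami et al. (2026) learn one common gain. Toso et al. (2023) and Ali et al. (2026) cluster systems for identification, using state trajectories. The closest work is Kanakeri et al. (2025). We take from it the model, the use of neighborhood sets, and the principle that clustering should rely on purely local estimates.
- **Clustered federated learning.** Ghosh et al. (2020) study iterative clustering in supervised learning, and Armacki et al. (2022) give one-shot methods that cluster and average local models. We pool observations before fitting, because averaging nonlinear local estimates need not reduce their bias.
- **Tools.** Smoothness of order $p$ gives the zeroth-order rate $T^{-(p-1)/p}$ (Polyak and Tsybakov, 1990), and quadratics allow $1/T$ (Shamir, 2013). We reach $1/T$ through the classical fact that the LQR cost is rational in the gain. Fitting a rational function through its linearized residual goes back at least to Levy (1959). Our rounding step uses the shifted grids of Chan (1998); see also the secluded partitions of Vander Woude et al. (2022). The lower bound builds on the testing arguments of Le Cam and Assouad (see Tsybakov, 2009).

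## 2. Problem Formulation

The agents $[N]$ are partitioned into clusters $\mathcal M_1,\dots,\mathcal M_H$, and $\sigma(i)$ is the cluster of agent $i$. Cluster $j$ has a controllable pair $A_j\in\mathbb R^{n\times n}$, $B_j\in\mathbb R^{n\times m}$ and weights $Q_j,R_j\succ0$. A *rollout* of a gain $K\in\mathbb R^{m\times n}$ returns the single number

$$\sum_{t\ge0}\gamma^t\big(x_t^\top Q_jx_t+u_t^\top R_ju_t\big),\qquad x_{t+1}=A_jx_t+B_ju_t+z_t,\quad u_t=-Kx_t,\quad x_0=0. \tag{1}$$

Here $\gamma\in(0,1)$, and the $z_t$ are i.i.d. with $\mathbb Ez_t=0$, $\mathbb Ez_tz_t^\top=I$ and $\|z_t\|^2\le B_z$. Let $C_j(K)\in(0,\infty]$ be the mean of (1) and $K_j^*$ its minimizer. Write $C_j^*=C_j(K_j^*)$ and $S_j(K)=C_j(K)-C_j^*$. We set $D=mn$, and use $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm. The systems, the partition and $H$ are unknown.

**Assumption 1.** The noise sequences of different rollouts, by the same or by different agents, are independent.

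Each agent starts with a stabilizing gain $K_i^{(0)}$. Like PCPO, our algorithm is tuned with bounds on the problem parameters. We use numbers $\alpha,\beta,\bar C>0$ such that

$$\alpha I\preceq Q_j,R_j\preceq\beta I,\qquad\|B_j\|_2\le\beta,\qquad C_{\sigma(i)}(K_i^{(0)})\le\bar C-1 .$$

The constants $c_0,\dots,c_3$ below are bounded by polynomials in $n,m,B_z,\beta,\bar C,1/\alpha,1/\gamma$ and $1/(1-\gamma)$. They do not depend on $T,N,H,\delta$ or any gap.

Kanakeri et al. assume that $\Delta:=\min_{j\ne j'}|C_j^*-C_{j'}^*|$ is positive. We drop this assumption. Let $\mathcal B_j$ be the closed real ball of radius $\epsilon$ about $K_j^*$, where $\epsilon$ is the constant fixed in (8). Define

$$\operatorname{dist}(j,j')=\sup_{K\in\mathcal B_j\cup\mathcal B_{j'}}|C_j(K)-C_{j'}(K)|,\qquad\Gamma_j=\min\{\operatorname{dist}(j,j'):\operatorname{dist}(j,j')>0\}, \tag{2}$$

with $\min\emptyset=\infty$. Clusters at distance zero have the same optimal gain and the same cost function around it (Lemma 6), so they need not be separated. Let $\overline{\mathcal M}_j\supseteq\mathcal M_j$ be the union of the clusters at distance zero from $j$. By definition $\Gamma_j>0$, and Lemma 6 gives $\Gamma_j\ge\Delta$.

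For example, $(A,B,Q,R)$ and $(A,-B,Q,R)$ have equal optimal costs and optimal gains $\pm K^*$. Their presence forces $\Delta=0$, while their distance is at least a constant times $\|K^*\|^2$.

> **Problem 1.** Given $T$ rollouts per agent and a central server, find gains $\hat K_i$ that make all the gaps $S_{\sigma(i)}(\hat K_i)$ as small as possible with probability at least $1-\delta$.

## 3. Description of the Algorithm

The numerical parameters $\mu,\rho,\eta,r,h,\epsilon,\tau,I_0,I_1$ are given in Appendix A.

**Building intuition.** A smoothed gradient estimate is biased. Reducing the bias requires a smaller sampling radius, which inflates the variance. Along any line, however, the LQR cost is a rational function of degree at most $d:=2n^2$. Fitting such a function involves no approximation error, so the sampling radius can stay fixed as the budget grows.

**Probes.** Let $\mathcal E$ be the set of $2D$ matrices with one entry equal to $\pm1$ and all others zero. For $w=(w_1,\dots,w_l)\in\mathcal E^l$, put $U_w=(w_1+\dots+w_l)/l$, with $U_w=0$ when $l=0$. Let $s_k=\cos(k\pi/(4d))$ for $0\le k\le4d$.

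A *probe at $Z$* draws a level $l\ge0$ with probability $2^{-l-1}$ and then draws $w\in\mathcal E^l$ and $k$ uniformly. It performs one rollout of $Z+\frac{\rho}{4d}s_kU_w$. Its *label* is $(l,U_w,k)$, and we call $Z$ its *anchor*.

**Surrogates.** Let $\mathcal R$ be the set of ratios $p/q$ of real polynomials of degree at most $d$ whose denominator has coefficients satisfying $q_0=1$ and $\sum_{k\ge1}|q_k|\le1/3$.

Given $\nu$ probes at $Z$, let $y_{l,U,k}$ be the average cost observed under label $(l,U,k)$, or $0$ if that label never occurs. For each $l\le L:=\lfloor\log\nu/\log(4D)\rfloor$ and each direction $U$ of level $l$, solve

$$\min_{p,q}\ \max_k|p(s_k)-y_{l,U,k}\,q(s_k)| \tag{3}$$

over the pairs $(p,q)$ allowed in $\mathcal R$. This is a linear program with $O(d)$ variables and constraints. Let $\hat a_l(U)$ be $(4d/\rho)^l$ times the $l$-th Taylor coefficient at $0$ of the fitted ratio. The *surrogate* is the polynomial

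$$\hat C(Z+V)=\sum_{l=0}^L\frac{l^l}{2^l\,l!}\sum_{w\in\mathcal E^l}\hat a_l(U_w)\prod_{t=1}^l\operatorname{tr}(w_t^\top V),\qquad 0^0:=1. \tag{4}$$

The sum has at most $2\nu$ terms, so it can be formed in polynomial time.

**Agreeing on anchors.** Probes can be pooled only if they share an anchor. Each agent therefore rounds its current gain $X$. Let $\mathbf 1$ be the all-ones matrix, and for $0\le t\le D$ let $\mathcal L_t=h(\mathbb Z^{m\times n}+\frac t{D+1}\mathbf 1)$. Define $\operatorname{Round}(X)$ to be the point $Z\in\mathcal L_t$ with entrywise distance $\|X-Z\|_\infty\le\frac{hD}{2(D+1)}$, for the smallest $t$ that has such a point. Lemma 10 shows that nearby gains produce at most $D+1$ anchors.

**Comparing surrogates.** For a polynomial with monomial expansion $P(X+V)=\sum_{\mathbf a}P_{\mathbf a}V^{\mathbf a}$, put $\|P\|_X=\sum_{\mathbf a}|P_{\mathbf a}|(4\epsilon)^{|\mathbf a|}$. This is an easily computed upper bound for $|P|$ within distance $4\epsilon$ of $X$.

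> **Algorithm 1: Rational One-shot Policy Optimization (ROPO)**
>
> *At each agent $i$:*
> 1. **Warm start.** From $K_i^{(0)}$, take $I_0$ steps $K\leftarrow K-\eta\nabla\hat C(K)$. Build each $\hat C$ from $\nu_0=\lfloor T/(2I_0)\rfloor$ fresh probes at the current $K$. Call the result $X_i$.
> 2. **Probing.** Make $\nu_1=\lceil T/2\rceil$ probes at $Z_i=\operatorname{Round}(X_i)$.
> 3. **Upload.** Send $X_i$. For each observed label of level at most $\bar L=\lfloor\log(NT)/\log(4D)\rfloor$, send its count and its total cost.
>
> *At the server, for each $i$:*
>
> 4. **Clustering.** With $\hat C_k$ the surrogate built from agent $k$'s upload, set
> $$\mathcal N_i=\{k:\ \|X_k-X_i\|\le2\epsilon,\ \ \|\hat C_k-\hat C_i\|_{X_i}\le4\tau\}.$$
> 5. **Pooling.** Let $\mathcal P_i$ be the largest subset of $\mathcal N_i$ with a common anchor, breaking ties by smallest agent index. Build one surrogate $\hat C_i^{\rm pool}$ from all Step 2 probes of $\mathcal P_i$.
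> 6. **Optimization.** From $X_i$, take $I_1$ gradient steps of size $\eta$ on $\hat C_i$ to get $K_i^{\rm loc}$. Do the same on $\hat C_i^{\rm pool}$ to get $K_i^{\rm pool}$.
> 7. **Safeguard.** Return $\hat K_i=K_i^{\rm pool}$ if $\|K_i^{\rm pool}-K_i^{\rm loc}\|\le6\tau/(\mu r)$. Otherwise return $\hat K_i=K_i^{\rm loc}$.

Each agent uses $I_0\nu_0+\nu_1\le T$ rollouts.

**Note on the safeguard.** A small budget may leave dissimilar agents in $\mathcal N_i$. Step 7 limits the resulting error to the order of the error that agent $i$ would incur alone.

## 4. Main Results

In Theorems 1 and 2, let $\delta\in(0,1/2]$ and $T\ge c_0\log(N/\delta)$, and suppose that Assumption 1 holds. Call cluster $j$ *resolved* if

$$T\ge c_1\log(N/\delta)/\Gamma_j^2. \tag{5}$$

**Theorem 1 (Clustering by local cost functions).** With probability at least $1-2\delta/3$, the following hold for every $j$ and every $i\in\overline{\mathcal M}_j$.

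1. $\overline{\mathcal M}_j\subseteq\mathcal N_i$.
2. If $j$ is resolved, then $\mathcal N_i=\overline{\mathcal M}_j$.

**Discussion.** Condition (5) involves only the gap of cluster $j$, so two nearly identical clusters do not delay the others. On any fixed instance, every cluster is resolved once $T$ is large enough.

**Theorem 2 (Collaborative optimization at the parametric rate).** With probability at least $1-\delta$, every gain that ROPO executes has finite cost, and every $j$ and $i\in\mathcal M_j$ satisfy

$$C_j(\hat K_i)-C_j(K_j^*)\le\frac{c_2\log(N/\delta)}{T}. \tag{6}$$

On the same event, if $j$ is resolved, then

$$C_j(\hat K_i)-C_j(K_j^*)\le\frac{c_3\log(H/\delta)}{T\,|\overline{\mathcal M}_j|}. \tag{7}$$

**Discussion.** Since $\Gamma_j\ge\Delta$, the bound (7) holds for all agents once $T\ge(c_0+c_1/\Delta^2)\log(N/\delta)$. This is the regime of Theorem 2 of Kanakeri et al. (2025), and the rate in (7) is the square of theirs. When $|\mathcal M_j|\le T$, even (6) is within their rate, and it needs no gap.

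These comparisons concern $T$, $N$, $\delta$, the cluster sizes and the gap. We have not optimized the dependence on dimension, and $c_0$ is a polynomial of higher degree than the corresponding constant for PCPO. The remark in Appendix C discusses $c_3$.

**Corollary 3 (One round of communication).** ROPO uses one upload and one download per agent. The download is a gain. The upload is a gain and at most $\min\{T,(4d+1)(2\bar L+1)^{D+1}\}$ triples (label, count, total cost). For fixed dimensions, this number is polylogarithmic in $NT$.

For the lower bound, fix any $\gamma\in(0,1)$. Fix also a noise density $\varphi^2$ with mean $0$ and variance $1$, where $\varphi\ge0$ is Lipschitz and compactly supported. One example is $\varphi(z)\propto(7-z^2)_+$. Let $\mathcal I(H,M,g)$ be the set of scalar instances with $A_j=B_j=R_j=K_i^{(0)}=1$, $Q_j\in[1,2]$, $H$ clusters of size $M$, and $\Delta\ge g$.

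**Theorem 4 (Matching lower bounds).** There is $c_4>0$, depending only on $\gamma$ and $\varphi$, with the following property. Let $N=HM$, $0<\delta\le1/100$, $T\ge\log(N/\delta)$ and $0<g\le\gamma/(4H(1-\gamma))$. Consider any algorithm with $T$ adaptively chosen rollouts per agent and unlimited communication. In each case below, there is an instance in $\mathcal I(H,M,g)$ on which, with probability greater than $\delta$, some agent has suboptimality at least:

1. $c_4\log(H/\delta)/(TM)$, even if the partition is revealed;
2. $c_4\log(N/\delta)/T$, if $H\ge2$ and $T\le c_4\log(N/\delta)/g^2$.

**Discussion.** On $\mathcal I(H,M,g)$, the constants $c_0,\dots,c_3$ depend only on $\gamma$ and $\varphi$. Once $T$ exceeds a constant times $\log(N/\delta)$, the minimax error on this class is therefore

$$\Theta\!\left(\frac{\log(N/\delta)}T\right)\ \text{ if }Tg^2\le c_4\log\frac N\delta,\qquad\Theta\!\left(\frac{\log(H/\delta)}{TM}\right)\ \text{ if }Tg^2\ge c_1\log\frac N\delta .$$

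Only a constant-factor window of budgets is left between the two regimes.

**Proof sketch for Theorem 1.** The difference of two members of $\mathcal R$ is a polynomial of degree at most $2d$ divided by a function bounded away from zero. Polynomial inequalities then make (3) stable under noise. As a result, $\nu$ probes determine the cost on a fixed ball to accuracy $O(\nu^{-1/2})$. The test in Step 4 thus detects every distance above a constant times $\sqrt{\log(N/\delta)/T}$.

**Proof sketch for Theorem 2.** At least a $1/(D+1)$ fraction of $\overline{\mathcal M}_j$ shares an anchor. The pooled surrogate therefore has gradient error of order $(T|\overline{\mathcal M}_j|)^{-1/2}$ on a whole neighborhood of $K_j^*$, and the server can optimize without further data. By gradient domination, the final suboptimality is of the order of the square of this error.

**Proof sketch for Theorem 4.** Changing $Q$ in a scalar system only rescales the observed cost. We show that a small rescaling is hard to detect, uniformly over all gains. We then hide one bit in each cluster for part 1, and one bit in each pair of agents for part 2.

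## 5. Conclusion

Clustered LQR can be solved from scalar costs at the rate $1/(TM)$ with one round of communication, and this rate is optimal. The optimal dependence on $n$ and $m$ remains open, as does the smallest upload that preserves the rate.

## References

- A. Ali, D. Maity, A. Arafa. Eigenspace-based clustering for personalized system identification. arXiv:2606.20811, 2026.
- A. Armacki, D. Bajovic, D. Jakovetic, S. Kar. A one-shot framework for distributed clustered learning in heterogeneous environments. arXiv:2209.10866, 2022.
- T. M. Chan. Approximate nearest neighbor queries revisited. *Discrete Comput. Geom.*, 1998.
- R. DeVore, G. Lorentz. *Constructive Approximation*. Springer, 1993.
- M. Fazel, R. Ge, S. Kakade, M. Mesbahi. Global convergence of policy gradient methods for the linear quadratic regulator. *ICML*, 2018.
- A. Ghosh, J. Chung, D. Yin, K. Ramchandran. An efficient framework for clustered federated learning. *NeurIPS*, 2020.
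- V. Kanakeri, S. Bajaj, A. Verma, V. Gupta, A. Mitra. Harnessing data from clustered LQR systems: Personalized and collaborative policy optimization. arXiv:2511.17489, 2025.
- E. C. Levy. Complex-curve fitting. *IRE Trans. Automatic Control*, 1959.
- Y. Li, C. Xie. (Cheap) stochastic policy gradient converges with high probability for linear quadratic regulator. arXiv:2609.19712, 2026.
- D. Malik, A. Pananjady, K. Bhatia, K. Khamaru, P. Bartlett, M. Wainwright. Derivative-free methods for policy optimization: Guarantees for linear quadratic systems. *JMLR*, 2020.
- A. N. Moghaddam, A. Olshevsky, B. Gharesifard. Sample complexity of the linear quadratic regulator: A reinforcement learning lens. arXiv:2404.10851, 2024.
- B. Polyak, A. Tsybakov. Optimal order of accuracy of search algorithms in stochastic optimization. *Probl. Inf. Transm.*, 1990.
- M. Rostami, S. Talebi, S. Kia. Personalized rollout allocation for federated LQR policy optimization under heterogeneous process noise. arXiv:2611.00712, 2026.
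- O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. *COLT*, 2013.
- L. Toso, H. Wang, J. Anderson. Learning personalized models with clustered system identification. *CDC*, 2023.
- A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- J. Vander Woude, P. Dixon, A. Pavan, J. Radcliffe, N. V. Vinodchandran. Geometry of rounding. arXiv:2211.02694, 2022.
- H. Wang, L. Toso, A. Mitra, J. Anderson. Model-free learning with heterogeneous dynamical systems: A federated LQR approach. *TMLR*, 2026.

## Appendix A. Properties of the LQR Problem

**Notation and constants.** Let $\mathcal G_j=\{K:C_j(K)\le\bar C\}$. Define

$$\begin{gathered}
\kappa=\frac\gamma{1-\gamma},\qquad\theta=\frac{\kappa\alpha}{\bar C},\qquad\mu=\min\{1,\kappa\alpha\theta\},\qquad\rho=\min\Big\{1,\frac{\theta^{3/2}}{8\beta}\Big\},\\
G=\max\Big\{1,\frac{40\beta B_z}{\theta^3(1-\sqrt\gamma)^2}\Big\},\quad\eta=\frac{\rho^2}{4G},\quad r=\frac\rho{128Dd^2},\quad h=\frac r{4\sqrt D},\quad\epsilon=\frac h{8D},\\
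I_0=\Big\lceil\frac2{\eta\mu}\log\frac{2\bar C}{\mu\epsilon^2}\Big\rceil,\qquad I_1=\Big\lceil\frac2{\eta\mu}\log(NT)\Big\rceil,\\
\psi(\nu,\delta')=4000\,G\sqrt{\frac{d\log(30dD/\delta')}\nu},\qquad\tau=\psi\Big(\nu_1,\frac\delta{3N}\Big).
\end{gathered}\tag{8}$$

Choose $c_0$ so that $T\ge c_0\log(N/\delta)$ implies

$$\psi\big(\nu_0,\delta/(3NI_0)\big)\le\mu\epsilon r/4. \tag{9}$$

Then also $\tau\le\mu\epsilon r/4$. Choose $c_1=O(G^2d\log(2dD))$ so that (5) implies $\Gamma_j>6\tau$.

**Lemma 5 (Regularity and rationality).** For every $j$:

(a) $S_j(K)\ge\kappa\alpha\|K-K_j^*\|^2\ge\mu\|K-K_j^*\|^2$ for all $K$, and $\|\nabla C_j(K)\|^2\ge\mu S_j(K)$ on $\mathcal G_j$.

(b) For $K\in\mathcal G_j$, the cost $C_j$ extends holomorphically to the complex ball of radius $2\rho$ about $K$, with $|C_j|\le G$. Rollouts at real points of this ball lie in $[0,G]$.

(c) If $Z$ and $U$ are real, $Z$ is within $\rho$ of $\mathcal G_j$, and $\|U\|\le1$, then $s\mapsto C_j(Z+\frac\rho{4d}sU)$ belongs to $\mathcal R$.

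*Proof.* Drop the index $j$. Put $F_K=\sqrt\gamma(A-BK)$, $W_K=Q+K^\top RK$ and $P_K=\sum_{t\ge0}(F_K^\top)^tW_KF_K^t$. The cost is finite exactly when $F_K$ has spectral radius below one, and then $C(K)=\kappa\operatorname{tr}P_K\ge\kappa\alpha$. In particular, $\theta\le1$.

(a) Completing the square in the Riccati equation gives, for every $K$ of finite cost,

$$P_K-P_{K^*}=\sum_{t\ge0}(F_K^\top)^t(K-K^*)^\top(R+\gamma B^\top P_{K^*}B)(K-K^*)F_K^t .$$

Keeping the term $t=0$ proves the first claim.

Next, $C$ is the undiscounted cost of $(\sqrt\gamma A,\sqrt\gamma B)$ with initial covariance $\kappa I$. The gradient domination lemma of Fazel et al. (2018) gives $S(K)\le\|\Sigma^*\|_2\|\nabla C(K)\|^2/(\kappa^2\sigma_{\min}(R))$, where $\Sigma^*=\kappa\sum_tF_{K^*}^t(F_{K^*}^\top)^t$. Since $\alpha\|\Sigma^*\|_2\le C^*\le\bar C$, the second claim follows.

(b) We have $\alpha I\preceq P_K\preceq(\alpha/\theta)I$. Hence $\|K\|_2^2\le1/\theta$ and $F_K^\top P_KF_K=P_K-W_K\preceq(1-\theta)P_K$.

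Consider the operator norm induced by $x\mapsto\|P_K^{1/2}x\|$ on $\mathbb C^n$. It is within a factor $\theta^{-1/2}$ of the spectral norm. For complex $V$ with $\|V\|\le2\rho$, the induced norm of $F_{K+V}$ is at most $1-\theta/2+2\rho\beta\theta^{-1/2}\le1-\theta/4$. Thus

$$\|F_{K+V}^t\|_2\le\theta^{-1/2}(1-\theta/4)^t,\qquad\|W_{K+V}\|_2\le\beta(1+9/\theta)\le10\beta/\theta .$$

The series for $P_{K+V}$, taken with plain transposes, therefore converges uniformly. It is holomorphic in $V$ and satisfies $\|P_{K+V}\|_2\le40\beta/\theta^3$. Since $n\le B_z$ and $\kappa\le(1-\sqrt\gamma)^{-2}$, we get $|C|\le G$.

For real $V$, the square root of (1) is a seminorm of the noise sequence, and $z_t$ alone contributes $(\gamma^{t+1}z_t^\top P_{K+V}z_t)^{1/2}$. By the triangle inequality, (1) is at most $B_z\|P_{K+V}\|_2(1-\sqrt\gamma)^{-2}\le G$.

(c) We have $\operatorname{vec}P=(I-F^\top\otimes F^\top)^{-1}\operatorname{vec}W$. Along the line, the entries of $F^\top\otimes F^\top$ and $W$ have degree at most two in $s$. By Cramer's rule, the cost is a ratio of real polynomials of degree at most $2n^2$, with denominator $\det(I-F^\top\otimes F^\top)$.

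By the proof of (b), $F$ has spectral radius below one for complex $|s|\le4d$, so the denominator has no zeros there. Normalize it as $q(s)=\prod_k(1-s/\lambda_k)$ with $|\lambda_k|>4d$. Then $\sum_{k\ge1}|q_k|\le(1+\frac1{4d})^d-1\le e^{1/4}-1<1/3$. ∎

**Lemma 6 (The gap).** We have $\operatorname{dist}(j,j')\ge|C_j^*-C_{j'}^*|+\mu\|K_j^*-K_{j'}^*\|^2$. If $\operatorname{dist}(j,j')=0$, then $K_j^*=K_{j'}^*$, and $C_j=C_{j'}$ on the complex ball of radius $2\rho$ about this gain.

*Proof.* Suppose $C_{j'}^*\ge C_j^*$. Then $C_{j'}(K_j^*)-C_j(K_j^*)=C_{j'}^*-C_j^*+S_{j'}(K_j^*)$, and Lemma 5(a) gives the inequality. At distance zero, the optimal gains coincide and the two costs have the same Taylor series there. Lemma 5(b) finishes the proof. ∎

**Lemma 7 (Inexact descent).** Let $K\in\mathcal G_j$. For real $V$ with $\|V\|\le\rho/2$,

$$C_j(K+V)\le C_j(K)+\langle\nabla C_j(K),V\rangle+\|V\|^2/(2\eta). \tag{10}$$

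If $\|g-\nabla C_j(K)\|\le\zeta\le\mu$, then $K^+=K-\eta g$ lies in $\mathcal G_j$, and

$$S_j(K^+)-\zeta^2/\mu\le(1-\eta\mu/2)\big(S_j(K)-\zeta^2/\mu\big).$$

*Proof.* By Cauchy's estimate, the degree-$l$ Taylor term of $C_j$ at $K$ has modulus at most $G(\|V\|/\rho)^l$. Summing over $l\ge2$ gives (10), and $l=1$ gives $\|\nabla C_j(K)\|\le G/\rho$. Hence $\|\eta g\|\le\rho/2$, and (10) yields

$$C_j(K^+)\le C_j(K)-\tfrac\eta2\|\nabla C_j(K)\|^2+\tfrac\eta2\|g-\nabla C_j(K)\|^2 .$$

Lemma 5(a) now gives the recursion. It follows that $S_j(K^+)\le\max\{S_j(K),1\}$. Since $C_j^*+1\le\bar C$, we have $K^+\in\mathcal G_j$. ∎

**Lemma 8 (Stability of the rational fit).** Let $f\in\mathcal R$, and suppose $|y_k-f(s_k)|\le\xi$ for all $k$. Let $\hat f$ solve (3) with data $(y_k)$. Then, for every $l\ge0$, the $l$-th Taylor coefficients of $\hat f$ and $f$ at $0$ differ by at most $160\,\xi(2d)^l$.

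*Proof.* Write $f=p/q$ and $\hat f=\hat p/\hat q$. Both denominators have modulus in $[2/3,4/3]$ on the unit disc. The pair $(p,q)$ is feasible with objective value at most $4\xi/3$. Hence $|\hat f(s_k)-y_k|\le2\xi$, and so $|\hat f(s_k)-f(s_k)|\le3\xi$. The polynomial $u=\hat pq-p\hat q$ has degree at most $2d$ and satisfies $|u(s_k)|\le16\xi/3$. Let $\bar u=\max_{[-1,1]}|u|$.

We use two inequalities of Bernstein (DeVore and Lorentz, 1993, Chapter 4):

$$\Big|\frac{\mathrm d}{\mathrm d\phi}u(\cos\phi)\Big|\le2d\,\bar u,\qquad|u(s)|\le\big(|s|+\sqrt{1+|s|^2}\big)^{2d}\,\bar u\quad(s\in\mathbb C).$$

Every $\phi\in[0,\pi]$ is within $\pi/(8d)$ of some $k\pi/(4d)$. The first inequality thus gives $\bar u\le16\xi/3+(\pi/4)\bar u$, so $\bar u\le25\xi$. The second gives $|u(s)|\le e^{2d|s|}\bar u\le25e\xi$ for $|s|\le1/(2d)$. On that disc, $|\hat f-f|\le\frac94\cdot25e\xi\le160\xi$. Cauchy's estimate completes the proof. ∎

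**Lemma 9 (Parametric estimation of the cost function).** Fix a real $Z$ within $\rho$ of $\mathcal G_j$, and let $\delta'\in(0,1)$. Build $\hat C$ from $\nu$ independent probes at $Z$ whose rollouts lie in $[0,G]$ and have mean $C_j$ at the probed gain. With probability at least $1-\delta'$,

$$|\hat C(K)-C_j(K)|\le\psi(\nu,\delta')\quad\text{for all complex }K\text{ with }\|K-Z\|\le r. \tag{11}$$

On this event, $\|\nabla\hat C(K)-\nabla C_j(K)\|\le2\psi(\nu,\delta')/r$ for all real $K$ with $\|K-Z\|\le r/2$.

*Proof.* Put $\Lambda=\log(30dD/\delta')$ and $\omega=G\sqrt{d\Lambda/\nu}$.

*Step 1: label averages.* A label of level $l$ has probability at least $\pi_l=[2(4d+1)(4D)^l]^{-1}$. In particular, these lower bounds sum to at most one over all labels. Let $x_l=\log(3/(\delta'\pi_l))$. We claim that, except with probability $3e^{-x_l}=\delta'\pi_l$, the average for a given label is within $G\sqrt{8x_l/(\nu\pi_l)}$ of the true cost.

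If $\nu\pi_l<8x_l$, this bound exceeds $G$ and the claim is trivial. Otherwise, by Chernoff's bound, the label occurs at least $\nu\pi_l/2$ times, except with probability $e^{-\nu\pi_l/8}\le e^{-x_l}$. Conditionally on the labels, Hoeffding's inequality then bounds the error by $G\sqrt{x_l/(\nu\pi_l)}$, except with probability $2e^{-x_l}$. This proves the claim.

We have $x_l\le(l+1)\Lambda\le2^l\Lambda$ and $1/\pi_l\le10d(4D)^l$. By a union bound, with probability at least $1-\delta'$, every average of every level $l$ has error at most

$$\sqrt{80}\,\omega(8D)^{l/2}\le10\,\omega(8D)^{l/2}. \tag{12}$$

*Step 2: Taylor coefficients.* Write $C_j(Z+V)=\sum_la_l(V)$, with $a_l$ homogeneous of degree $l$. Lemmas 5(c) and 8 give, for $l\le L$ and $w\in\mathcal E^l$,

$$|\hat a_l(U_w)-a_l(U_w)|\le1600\,\omega\,(8D)^{l/2}(8d^2/\rho)^l .$$

*Step 3: polarization.* The symmetric $l$-linear form associated with $a_l$ is

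$$(V_1,\dots,V_l)\mapsto\frac1{2^l\,l!}\sum_{b\in\{\pm1\}^l}b_1\cdots b_l\;a_l\Big(\sum_tb_tV_t\Big).$$

Expanding $V$ in the coordinate basis gives

$$a_l(V)=\frac{l^l}{2^l\,l!}\sum_{w\in\mathcal E^l}a_l(U_w)\prod_{t=1}^l\operatorname{tr}(w_t^\top V).$$

Let $V$ be complex with $\|V\|\le r$. Then $\sum_w\prod_t|\operatorname{tr}(w_t^\top V)|\le(2\sqrt D\,r)^l$. Since $l^l/l!\le e^l$, level $l$ of (4) differs from $a_l(V)$ by at most

$$1600\,\omega\big(8\sqrt8\,e\,Dd^2r/\rho\big)^l\le1600\,\omega\,2^{-l}.$$

*Step 4: truncation.* Cauchy's estimate gives $\sum_{l>L}|a_l(V)|\le2G(4D)^{-L-1}\le2G/\nu\le2\omega$. The total error is at most $3202\,\omega$, which proves (11).

For the gradient bound, apply Cauchy's estimate to $\hat C-C_j$ on a disc of radius $r/2$ about $K$, in each real unit direction. ∎

## Appendix B. Proof of Theorem 1

**Lemma 10 (Rounding).** $\operatorname{Round}(X)$ is well defined and lies within $r/8$ of $X$. A set of diameter at most $2\epsilon$ is mapped to at most $D+1$ anchors.

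*Proof.* A coordinate of $X$ rules out the index $t$ only if its distance to $h(\mathbb Z+\frac12+\frac t{D+1})$ is less than $h/(2(D+1))$. These $D+1$ sets are at least $h/(D+1)$ apart. Each of the $D$ coordinates therefore rules out at most one index, and some index remains. The Frobenius distance to the anchor is at most $h\sqrt D/2=r/8$.

If two points of the set use the same $t$, their anchors differ entrywise by at most $\frac{hD}{D+1}+2\epsilon<h$. Hence the anchors coincide. ∎

**The good event.** Apply Lemma 9 to each warm-start step, conditionally on the past, with $\delta'=\delta/(3NI_0)$. By (9), the gradient error is at most $\mu\epsilon/2$. By Lemma 7, the next iterate is again in $\mathcal G_{\sigma(i)}$, so the argument can be repeated. With probability at least $1-\delta/3$, every agent thus satisfies

$$S_{\sigma(i)}(X_i)\le\tfrac14\mu\epsilon^2+e^{-\eta\mu I_0/2}\bar C\le\mu\epsilon^2,\qquad\|X_i-K^*_{\sigma(i)}\|\le\epsilon. \tag{13}$$

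Condition on any such outcome of the warm start. Each $Z_i$ is within $r/8+\epsilon\le\rho$ of $K^*_{\sigma(i)}$. By Lemma 9, with conditional probability at least $1-\delta/3$,

$$|\hat C_i-C_{\sigma(i)}|\le\tau\quad\text{on the complex ball of radius }r\text{ about }Z_i,\text{ for all }i. \tag{14}$$

Assume (13) and (14). Fix $j$ and $i\in\overline{\mathcal M}_j$, and let $\Omega$ be the complex ball of radius $r/4$ about $X_i$. By Lemma 6, $K^*_{\sigma(i)}=K_j^*$ and $C_{\sigma(i)}=C_j$ on $\Omega$. Whenever $\|X_k-X_i\|\le2\epsilon$, the ball $\Omega$ lies within $r/4+2\epsilon+r/8\le r$ of $Z_k$. So (14) holds on $\Omega$ for both $i$ and $k$.

**Claim 1.** Let $k\in\overline{\mathcal M}_j$. Lemma 6 and (13) give $\|X_k-X_i\|\le2\epsilon$. The polynomial $P=\hat C_k-\hat C_i$ satisfies $|P|\le2\tau$ on $\Omega$.

The ball $\Omega$ contains the polydisc of radius $h$ about $X_i$. Parseval's identity therefore gives $\sum_{\mathbf a}|P_{\mathbf a}|^2h^{2|\mathbf a|}\le4\tau^2$. There are at most $D^l$ monomials of degree $l$, and $4\epsilon/h=1/(2D)$. By the Cauchy–Schwarz inequality,

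$$\|P\|_{X_i}\le2\tau\Big(\sum_{l\ge0}D^l(2D)^{-2l}\Big)^{1/2}\le4\tau .$$

Hence $k\in\mathcal N_i$.

**Claim 2.** Let $k\in\mathcal N_i$. By (13), both $\mathcal B_j$ and $\mathcal B_{\sigma(k)}$ lie within $4\epsilon$ of $X_i$, and hence in $\Omega$. On these balls, $|\hat C_k-\hat C_i|\le\|\hat C_k-\hat C_i\|_{X_i}\le4\tau$. With (14), this gives $\operatorname{dist}(j,\sigma(k))\le6\tau$. If $j$ is resolved, then $\Gamma_j>6\tau$, so the distance is zero and $k\in\overline{\mathcal M}_j$. ∎

## Appendix C. Proof of Theorem 2

**Step 1: the pooled surrogates.** Condition on a warm start as in (13). For each $j$, let $\mathcal P_j^\circ$ be the set obtained by applying the pooling rule of ROPO to $\overline{\mathcal M}_j$. This set and its anchor depend only on the warm start, so they are fixed before the probing step. Lemmas 6 and 10 give $|\mathcal P_j^\circ|\ge|\overline{\mathcal M}_j|/(D+1)$.

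The probes of $\mathcal P_j^\circ$ are independent by Assumption 1. By Lemmas 5(b) and 6, their rollouts lie in $[0,G]$ and have mean $C_j$. Apply Lemma 9 to each $j$. With conditional probability at least $1-\delta/3$, the surrogate built from $\mathcal P_j^\circ$ satisfies (11) for every $j$, with accuracy

$$\psi_j:=\psi\big(|\mathcal P_j^\circ|\nu_1,\ \delta/(3H)\big)\le\tau .$$

Intersect this event with the good event of Appendix B. The intersection has probability at least $1-\delta$, and we work on it from now on. Every gain executed by agent $i$ is within $2\rho$ of $\mathcal G_{\sigma(i)}$, so it has finite cost.

**Step 2: descent on a surrogate.** Fix $i\in\mathcal M_j$. Consider a surrogate whose anchor is within $r/8+\epsilon$ of $K_j^*$ and which satisfies (11) with accuracy $\psi\in[(NT)^{-1/2},\tau]$. Run gradient descent on it from $X_i$.

An iterate with $S_j\le\mu\epsilon^2$ lies in $\mathcal G_j$ and is within $\epsilon$ of $K_j^*$. It is therefore within $r/2$ of the anchor, where the gradient error is at most $\zeta=2\psi/r\le\mu\epsilon/2$. By Lemma 7, the next iterate also has $S_j\le\mu\epsilon^2$. By (13) and induction, Lemma 7 applies at all $I_1$ steps. The output $K$ satisfies

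$$S_j(K)\le\frac{4\psi^2}{\mu r^2}+\frac1{NT}\le\frac{5\psi^2}{\mu r^2},\qquad\|K-K_j^*\|\le\frac{3\tau}{\mu r}. \tag{15}$$

**Step 3: proof of (6).** By (14), the bound (15) holds for $K_i^{\rm loc}$ with $\psi=\tau$. Whichever gain the safeguard returns,

$$\|\hat K_i-K_j^*\|\le9\tau/(\mu r)\le9\epsilon/4\le\rho/2 .$$

Since $\nabla C_j(K_j^*)=0$, inequality (10) gives $S_j(\hat K_i)\le81\tau^2/(2\eta\mu^2r^2)$. Substituting the value of $\tau$ proves (6).

**Step 4: proof of (7).** If $j$ is resolved, then $\mathcal N_i=\overline{\mathcal M}_j$ by Appendix B, and so $\mathcal P_i=\mathcal P_j^\circ$. Thus (15) holds for $K_i^{\rm pool}$ with $\psi=\psi_j$. Both candidates lie within $3\tau/(\mu r)$ of $K_j^*$, so the safeguard returns the pooled one. Therefore

$$S_j(\hat K_i)\le\frac{5\psi_j^2}{\mu r^2}\le\frac{10\cdot4000^2\,G^2d(D+1)}{\mu r^2}\cdot\frac{\log(90dDH/\delta)}{T|\overline{\mathcal M}_j|}.$$

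This is (7), with $c_3=O\big(G^2D^3d^5\log(2dD)/(\mu\rho^2)\big)$. ∎

**Remark (dimension).** When $\lceil\log_2(NT)\rceil<2n^2$, one may instead take $d=\lceil\log_2(NT)\rceil$ throughout. The value $2n^2$ was needed only for Lemma 5(c), which is used in Step 2 of Lemma 9.

In that step, replace the cost along the line by its Taylor polynomial of degree $d$. This polynomial lies in $\mathcal R$, with $q=1$, and has the same coefficients up to order $L\le d$. On $[-1,1]$ it differs from the cost by at most $G4^{-d}\le\omega$. The right side of (12) absorbs this error, since $\sqrt{80}+1<10$. The radius $\epsilon$ grows, which can only increase $\Gamma_j$. The bound (7) then becomes $\tilde O\big(G^2D^3/(\mu\rho^2T|\overline{\mathcal M}_j|)\big)$.

## Appendix D. Proof of Corollary 3

Only Steps 3 and 7 of ROPO communicate. A surrogate depends on its probes only through their number and the counts and total costs of labels of level at most $L$. Since $\nu\le NT$, we always have $L\le\bar L$, so the uploads suffice.

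An agent observes at most $T$ labels. Also, for a direction $U$ of level $l$, the matrix $lU$ has integer entries in $[-l,l]$. Hence there are at most $(\bar L+1)(2\bar L+1)^D(4d+1)$ labels of level at most $\bar L$. ∎

## Appendix E. Proof of Theorem 4

The *affinity* of two laws with densities $f_0,f_1$ is $\int\sqrt{f_0f_1}=1-\frac12\int(\sqrt{f_0}-\sqrt{f_1})^2$. It is jointly concave, and it cannot decrease when the same map is applied to both laws.

**Lemma 11 (Information in one rollout).** There is $c_\varphi\ge1$, depending only on $\gamma$ and $\varphi$, with the following property. For the scalar system $A=B=R=1$, any $K\in\mathbb R$ and any $1\le Q\le Q'\le2$, the laws of (1) under $Q$ and $Q'$ have affinity at least $1-c_\varphi(Q'-Q)^2$.

*Proof.* Put $f=\sqrt\gamma(1-K)$ and $\zeta_t=\gamma^{t/2}z_t$. The observed cost is

$$\gamma(Q+K^2)\sum_{t\ge0}\Big(\sum_{s\le t}f^{t-s}\zeta_s\Big)^2 .$$

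Suppose $|f|\ge1$. The series $\sum_sf^{-s}\zeta_s$ converges, and its limit is almost surely nonzero because $z_0$ has a density. The cost is then almost surely infinite under both $Q$ and $Q'$, and the affinity is one.

Now let $|f|<1$, and put $w_t=\sum_{s\ge t}f^{s-t}\zeta_s$. The cost equals $\frac{\gamma(Q+K^2)}{1-f^2}\,\Xi$, where

$$\Xi=\sum_{s,t\ge0}f^{|s-t|}\zeta_s\zeta_t=w_0^2+(1-f^2)\sum_{t\ge1}w_t^2 .$$

The last equality follows from $f^{s+t}+(1-f^2)\sum_{k=1}^sf^{s+t-2k}=f^{t-s}$ for $s\le t$. It therefore suffices to compare $\Xi$ with $\ell\,\Xi$, where $\ell=(Q'+K^2)/(Q+K^2)\in[1,1+Q'-Q]$.

By concavity, we may condition on $(z_t)_{t\ge6}$, which fixes $w_t$ for $t\ge6$. All bounds below depend only on $\gamma$ and $\varphi$. We have $|w_t|\le\sqrt{B_z}\,\gamma^{t/2}/(1-\sqrt\gamma)$. The vector $w=(w_0,\dots,w_5)$ has conditional density $\Phi^2$, where

$$\Phi(w)=\prod_{t=0}^5\gamma^{-t/4}\varphi\big(\gamma^{-t/2}(w_t-fw_{t+1})\big).$$

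The supremum, Lipschitz constant and support radius of $\Phi$ are bounded.

Write $w=\sqrt x\,o$ with $x\ge0$ and $o$ on the unit sphere of $\mathbb R^6$. The volume element is $\frac12x^2\,\mathrm dx\,\mathrm do$. Then $\Xi=a(o)\,v$, where

$$a(o)=1-f^2+f^2o_0^2,\qquad v=x+b(o),\qquad b(o)=\frac{1-f^2}{a(o)}\sum_{t\ge6}w_t^2 .$$

Since $a(o)\ge1-f^2$, the shift $b(o)$ is bounded. The pair $(o,v)$ has density $\chi^2$, with

$$\chi(o,v)=2^{-1/2}\,(v-b(o))_+\;\Phi\Big(\sqrt{(v-b(o))_+}\;o\Big).$$

The map $x\mapsto x\Phi(\sqrt x\,o)$ vanishes at $0$, has bounded support, and has derivative at most $\sup\Phi+\frac12\sqrt x\operatorname{Lip}(\Phi)$ in modulus almost everywhere. So $\chi$ is bounded, has bounded support, and has a bounded Lipschitz constant in $v$.

The square root of the density of $(o,\ell v)$ is $\ell^{-1/2}\chi(o,v/\ell)$. It differs from $\chi$ by $O(\ell-1)$ pointwise, and only on a set of bounded measure. Hence $(o,v)$ and $(o,\ell v)$ have affinity $1-O((\ell-1)^2)$. Applying the map $(o,v)\mapsto a(o)v$ completes the proof. ∎

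**Lemma 12 (Recovering many bits).** An adaptive procedure makes a bounded number of observations about $J$ independent uniform bits. Given the past, each observation depends on at most one bit, which the procedure selects, and its two possible laws have affinity at least $\lambda\in(0,1]$. Each bit is selected at most $\nu$ times. Then the probability of guessing all bits correctly is at most $(1-\lambda^{2\nu}/4)^J$.

*Proof.* Condition on the internal randomness of the procedure. The likelihood of the history factorizes over the bits, so the posterior is always a product measure. Let $p_a$ be the posterior probability that bit $a$ equals one, and let $\nu_a$ be the number of times it has been selected. Put

$$Y_a=2\sqrt{p_a(1-p_a)}\;\lambda^{\nu-\nu_a}\in[0,1].$$

Initially $Y_a=y:=\lambda^\nu$.

An observation on bit $a$, with densities $f_0$ and $f_1$, multiplies $\sqrt{p_a(1-p_a)}$ by $\sqrt{f_0f_1}/(p_af_1+(1-p_a)f_0)$. When $0<p_a<1$, the conditional mean of this factor is the affinity. So the observation does not decrease $Y_a$ in conditional mean, and it leaves every other $Y_{a'}$ unchanged. It follows that

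$$\Pi=\prod_a\big(1+y^2/4-yY_a/2\big)$$

is a supermartingale with positive factors. Its initial value is $(1-y^2/4)^J$.

At the end, the posterior probability of any guess is at most

$$\prod_a\max\{p_a,1-p_a\}\le\prod_a\big(1-p_a(1-p_a)\big)\le\prod_a(1-Y_a^2/4)\le\Pi,$$

where the last step uses $Y_a^2\ge2yY_a-y^2$. Taking expectations proves the lemma. ∎

**The scalar family.** The Riccati equation reads $P=Q+\gamma P/(1+\gamma P)$, with $K^*=\gamma P/(1+\gamma P)$ and $C^*=\kappa P$. For $Q\in[1,2]$, we have $P\in[1,3]$ and $\mathrm dP/\mathrm dQ\ge1$. Hence

$$\mathrm dC^*/\mathrm dQ\ge\kappa,\qquad\mathrm dK^*/\mathrm dQ\ge\gamma/16 .$$

Let $s=g/\kappa\le1/(4H)$, and let $u\in(0,1/2]$ be chosen below. If $u<s$, put $v=u$. Otherwise, let $v$ be the largest odd multiple of $s$ not exceeding $u$. In both cases $u/3\le v\le u$. Define

$$Q_j^b=1+2(j-1)s+bv\in[1,2],\qquad j\in[H],\quad b\in\{0,1\}.$$

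Values with different $j$ differ by at least $s$, so their optimal costs differ by at least $g$. If $u\ge s$, the same is true of $Q_j^0$ and $Q_j^1$.

The optimal gains for $Q_j^0$ and $Q_j^1$ differ by at least $\gamma u/48$. By Lemma 5(a) with $\alpha=1$, a gain whose suboptimality is below

$$\varepsilon_*=\kappa(\gamma u/96)^2$$

is strictly closer to the correct one of these two optimal gains. Such a gain therefore reveals $b$.

Both choices of $u$ below satisfy $c_\varphi u^2\le1/32$, because $T\ge\log(N/\delta)$. By Lemma 11, we may then take $\lambda=e^{-2c_\varphi u^2}\le1-c_\varphi u^2$ in Lemma 12.

**Part 1.** Fix the partition, and give cluster $j$ the weight $Q_j^{b_j}$, where the $b_j$ are independent uniform bits. Every resulting instance lies in $\mathcal I(H,M,g)$. Here $J=H$ and $\nu=TM$. With $u^2=\log(H/\delta)/(32c_\varphi TM)$,

$$J\lambda^{2\nu}=\delta(H/\delta)^{7/8}\ge8\delta .$$

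**Part 2.** Take $u^2=\log(N/\delta)/(32c_\varphi T)$. If $c_4\le\kappa^2/(32c_\varphi)$, the hypothesis on $T$ gives $u\ge s$.

For each $j\le\lfloor H/2\rfloor$, take $M$ pairs of agents. In each pair, an independent uniform bit decides which agent gets $Q_j^0$ and which gets $Q_j^1$. If $H$ is odd, the remaining $M$ agents get $Q_H^0$. Every resulting instance again lies in $\mathcal I(H,M,g)$. Here $J=M\lfloor H/2\rfloor\ge N/3$ and $\nu=2T$, so

$$J\lambda^{2\nu}\ge\tfrac13\delta(N/\delta)^{3/4}\ge8\delta .$$

**Conclusion.** In both parts, all bits can be recovered whenever every agent has suboptimality below $\varepsilon_*$. By Lemma 12, this event has probability at most $e^{-2\delta}<1-\delta$ on average over the bits. Hence, for some instance, with probability greater than $\delta$ some agent has suboptimality at least $\varepsilon_*$. The theorem follows with $c_4=\min\{\kappa^2,\kappa\gamma^2/96^2\}/(32c_\varphi)$. ∎
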